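\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\hL}{\widehat L}
\newcommand{\dd}{\,\mathrm d}

\title{The Price of Scalar Likelihoods:\\ Optimal Christoffel--Nevai Screening for Bayesian Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forward solve in a Bayesian inverse problem returns a vector of model outputs, but many inference methods keep only the scalar likelihood. We determine what this costs. Consider $C^\tau$ forward maps with $m$ parameters, interactions of order $\ell$, and at least two observations. Up to logarithmic factors, the minimax number of solves for one posterior sample at noise level $\sigma$ is $\sigma^{-\ell/\tau}$ with outputs and $\sigma^{-\min\{2\ell,m\}/\tau}$ with likelihoods. These are the order and the number of distinct entries of the associated Hankel moment matrix. For low-order interactions, every likelihood-based method therefore pays a quadratic price, even with derivatives. For general smooth maps there is no price. The optimal method in that case iterates Christoffel or Nevai screening on designed pilots and returns a certified upper envelope of the likelihood. Its cost is within a logarithm of that of any certified output-based method on each individual problem, and no single likelihood pilot attains its rate. The same procedure samples exactly from posteriors whose potential is comparable to a polynomial, including multimodal, singular, and discontinuous ones. It uses $O(\log(1/\sigma))$ pilot solves, which is optimal, and a bounded expected number of solves per sample.
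\end{abstract}

\noindent\textbf{Keywords.}
Bayesian inverse problems; query complexity; posterior screening; Christoffel function; Nevai operator; small-noise limit; exact sampling.

\section{Introduction}

The cost of Bayesian inversion is usually measured in evaluations of a forward map $G$ \cite{Stuart2010}. Each evaluation produces a vector of outputs, from which the likelihood $L=\exp(-|G-y|^2/2\sigma^2)$ is computed. A surrogate can be fitted to the outputs or to the log-likelihood \cite{StuartTeckentrup2018}, and most sampling algorithms use only the latter. Deng and Yang \cite{DengYang2026} recently proposed ranking prior candidates by the Christoffel ratio or the Nevai score of a likelihood-weighted Hankel matrix. In their experiments the Christoffel ratio beat the tested regressions on scalar likelihoods but lost to surrogates trained on outputs. Their regret bound contains the reciprocal of the evidence, and they leave adaptive pilots and corrected inference open. Their comparison raises a question that is independent of the score: how many additional solves are unavoidable when only the likelihood is recorded?

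We answer this question for $C^\tau$ maps of $m$ parameters that are sums of functions of at most $\ell$ parameters. Up to logarithmic factors, the optimal number of solves for one posterior sample is
\begin{equation}
 \sigma^{-\ell/\tau}\quad\text{with outputs},\qquad
 \sigma^{-\min\{2\ell,m\}/\tau}\quad\text{with likelihoods}.
 \label{eq:intro}
\end{equation}
Theorem~\ref{thm:price} gives the precise statement, which is sharp up to constants when $2\ell\ge m$. The first quantity is the order of the moment matrix of an adequate polynomial surrogate space. The second is the number of distinct entries of that Hankel matrix. When $2\ell\le m$, any algorithm that sees only the likelihood and its derivatives needs the square of the cost of a forward surrogate. When $\ell=m$, the outputs can be discarded at no cost in rate. This last conclusion does not follow from smoothness of the log-likelihood. Its $C^\tau$ norm is of order $\sigma^{-2}$, so the optimal rates of Holzm\"uller and Bach \cite{HolzmuellerBach2025} for general smooth log-densities give only $\sigma^{-2m/\tau}$.

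The method that closes this gap repeats the screening step of \cite{DengYang2026} at geometrically decreasing temperatures, each time with a pilot designed for the surviving candidates. It returns a function $\hL$ with $L\le\hL\le e^\eps L^{1-\eps}$. This envelope yields exact posterior samples and a regret bound that depends only logarithmically on the evidence. Since both scores are monotone in the likelihood, the method also applies when the log-likelihood is merely within a constant factor of a polynomial of degree $r$. It then needs $O(r^m\log(1/\sigma))$ solves, and we prove a matching lower bound. Laplace-based proposals are known to be robust to small noise near one nondegenerate mode \cite{SchillingsSprungkWacker2020} or finitely many \cite{Egea2026}, given the modes and their Hessians. Our proposal needs neither, and it covers posteriors that concentrate on singular algebraic sets of any dimension.

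Several ingredients have clear precedents. Discarding implausible parameters in successive waves is the principle of history matching \cite{Vernon2010}; see also the adaptive surrogates of \cite{LiMarzouk2014}. Elimination on optimal designs is used for misspecified linear bandits \cite{Lattimore2020}, and misspecification by a small multiple of the optimality gap appears in \cite{LiuYinWang2023}. The benefit of observing residual vectors is exploited in optimization \cite{AstudilloFrazier2019,CartisRoberts2019}. Comparing Christoffel functions through polynomial multipliers is classical \cite{Nevai1979,KrooLubinsky2013}. Our lower bounds use the hidden-bump method of information-based complexity \cite{Novak1988}, and the problem-by-problem comparison follows the viewpoint of certified optimization \cite{Bachoc2021}. To our knowledge, the likelihood exponent in \eqref{eq:intro}, the construction that hides a mode from the likelihood but not from the outputs, and the envelope theorem are new.

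Section~\ref{sec:hankel} studies the two scores on designed pilots. Section~\ref{sec:screening} constructs the envelope. Section~\ref{sec:price} compares likelihoods with outputs, and Section~\ref{sec:singular} treats multimodal and singular posteriors. Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in Appendix~\ref{app}.

\section{Hankel geometry of designed pilots}
\label{sec:hankel}

Let $\Omega$ be a Borel subset of a separable Banach space and let $\mu_0$ be a prior probability measure on $\Omega$. A finite candidate pool with its empirical measure is allowed. For a measurable potential $\Phi:\Omega\to[0,\infty)$, put
\[
 L=e^{-\Phi},\qquad Z=\int L\dd\mu_0,\qquad \dd\mu^y=Z^{-1}L\dd\mu_0 .
\]
Fix a measurable feature map $\Xi=(\xi_1,\ldots,\xi_m):\Omega\to[-1,1]^m$. Let $\cP_d$ be the space of polynomials in $\Xi$ of total degree at most $d$, and put $s_d=\binom{m+d}{m}$. We write $|\cdot|$ for the Euclidean norm. The total variation distance of two probability measures is the largest difference between the masses they assign to a set.

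\subsection{Moment matrices and scores}

A \emph{pilot} on a nonempty set $E\subset\Omega$ is a finitely supported positive measure $\pi$ on $E$. It is \emph{determining at degree $d$} if every element of $\cP_d$ that vanishes on its support vanishes on $E$. In that case the restrictions of $\cP_d$ to $E$ form a Hilbert space under the inner product of $L^2(\pi)$. Let $\bphi_d$ be the vector of an orthonormal basis, and put $K_d(q,q')=\bphi_d(q)^\top\bphi_d(q')$ and $\cK_d(q)=K_d(q,q)$. For $f>0$ and $q\in E$, the moment matrix and the scores of \cite{DengYang2026}, with $\pi$ in place of the prior, are
\[
 H_d[f]=\int f\bphi_d\bphi_d^\top\dd\pi,\qquad
 R_d[f]=\frac{\cK_d}{\bphi_d^\top H_d[f]^{-1}\bphi_d},\qquad
 T_d[f]=\frac{\bphi_d^\top H_d[f]\bphi_d}{\cK_d}.
\]
Equivalently,
\begin{equation}
 R_d[f](q)=\cK_d(q)\min_{g\in\cP_d,\ g(q)=1}\int fg^2\dd\pi,\qquad
 T_d[f](q)=\frac{1}{\cK_d(q)}\int fK_d(q,\cdot)^2\dd\pi .
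 \label{eq:scores}
\end{equation}
Both scores use $f$ only on the pilot. Both are monotone and positively homogeneous in $f$, and both equal one for $f=1$. Taking $g=K_d(q,\cdot)/\cK_d(q)$ shows that $R_d\le T_d$.

\subsection{Balanced pilots}

The sets that survive screening can be thin, disconnected, or singular. We therefore need pilots whose quality does not depend on the geometry of $E$.

\begin{lemma}
\label{lem:pilot}
Let $E\subset\Omega$ be nonempty, $0\le d_1\le d_2$, and $c>s_{d_2}/s_{d_1}$. There is a pilot on $E$ with at most $s_{2d_2}$ points, determining at degree $d_2$, such that $\cK_{d_2}\le c\,\cK_{d_1}$ on $E$.
\end{lemma}

\noindent\emph{See Appendix~\ref{app:pilot} for the proof.}

For $d_1=0$ this is a form of the Kiefer--Wolfowitz theorem \cite{KieferWolfowitz1960}, and the proof adapts the determinant iteration of Wynn \cite{Wynn1970}. Christoffel functions of two degrees were compared in the construction of norming sets \cite{BosVianello2019}; see also \cite{DaiPrymak2024}. We use the comparison to show that both scores nearly reproduce polynomial potentials.

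\begin{proposition}
\label{prop:reproduce}
Let $r\le d$, and let $\pi$ be determining at degree $d+r$ with $\cK_{d+r}\le(1+\eta)\cK_{d-r}$ on $E$. If $P\in\cP_r$ has oscillation at most $2$ on $E$, then
\[
 e^{-\eta}e^{-P}\le R_d[e^{-P}]\le T_d[e^{-P}]\le e^{2\eta}e^{-P}\qquad\text{on }E.
\]
\end{proposition}

\begin{proof}
By homogeneity we may assume $|P|\le1$ on $E$. Fix $q\in E$ and put $v=P-P(q)$, so that $|v|\le2$. It suffices to bound the scores of $e^{-v}$ at $q$.

We have $0\le1-v/2\le e^{-v/2}$. If $g\in\cP_d$ and $g(q)=1$, then $g(1-v/2)$ belongs to $\cP_{d+r}$ and equals one at $q$. Hence
\[
 \int e^{-v}g^2\dd\pi\ge\int g^2(1-v/2)^2\dd\pi\ge\frac1{\cK_{d+r}(q)},
\]
and \eqref{eq:scores} gives $R_d[e^{-v}](q)\ge(1+\eta)^{-1}\ge e^{-\eta}$.

For the upper bound, write $K_j=K_j(q,\cdot)$, $K^-=K_d-K_{d-r}$, and $K^+=K_{d+r}-K_d$. In $L^2(\pi)$,
\[
 \|K^-\|^2+\|K^+\|^2=\cK_{d+r}(q)-\cK_{d-r}(q)\le\eta\,\cK_d(q).
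\]
Let $\Pi$ be the orthogonal projection onto $\cP_d$. The reproducing property gives $\Pi(PK_{d+r})=P(q)K_d$. Since $PK_{d-r}\in\cP_d$, it follows that
\[
 vK_d=(I-\Pi)(PK^-)-\Pi(PK^+).
\]
The two terms are orthogonal, so $\|vK_d\|^2\le\eta\,\cK_d(q)$. As $K^+\perp\cP_d$, we also have
$|\langle vK_d,K_d\rangle|=|\langle K^+,PK^-\rangle|\le\eta\,\cK_d(q)/2$.
The inequality $e^{-v}\le1-v+\frac32v^2$, valid for $|v|\le2$, now yields $T_d[e^{-v}](q)\le1+2\eta$.
\end{proof}

\section{Iterated Christoffel and Nevai screening}
\label{sec:screening}

\subsection{Envelope construction}

We measure the potential from a baseline $\Phi_*$. In the \emph{absolute} version $\Phi_*=0$. In the \emph{relative} version $\Phi_*=\inf_\Omega\Phi$, which need not be known. Put $\Psi=\Phi-\Phi_*$.

The inputs are a degree $r\ge1$, a distortion $A\ge1$, a tolerance $0<\eps<1$, an integer $J\ge0$ with $\Psi\le2^J$, and finite Borel partitions $\cQ_0,\ldots,\cQ_J$ of $\Omega$. Put $e_j=\eps2^j/(24A)$. We assume that for each $j$ and each $Q\in\cQ_j$ there is $P\in\cP_r$ with
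\begin{equation}
 \Psi\le P\le A\Psi+e_j\qquad\text{on }Q\cap\{\Psi\le2^j\}.
 \label{eq:H}
\end{equation}
These polynomials are unknown to the procedure. Set
\[
 \eta=\frac{\eps}{48A^2},\qquad d=r+\Big\lceil\frac{4mr}{\eta}\Big\rceil,\qquad \beta_j=\frac1{A2^j}.
\]
Since $s_{d+r}/s_{d-r}\le e^{2mr/(d-r)}\le e^{\eta/2}<1+\eta$, Lemma~\ref{lem:pilot} gives on every nonempty set a pilot that satisfies the hypothesis of Proposition~\ref{prop:reproduce}. We call it \emph{balanced}. Because $m+2(d+r)\le15mr/\eta$, its size is at most
\begin{equation}
 s_{2(d+r)}\le(15e\,r/\eta)^m\le(2000A^2r/\eps)^m .
 \label{eq:size}
\end{equation}

\paragraph{Screening procedure.}
Let $S_d$ be either $R_d$ or $T_d$, and start from $E_J=\Omega$. For $j=J,\ldots,0$, do the following.
\begin{enumerate}[nosep]
\item On each nonempty set $E_j\cap Q$ with $Q\in\cQ_j$, choose a balanced pilot and evaluate $L$ on it.
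\item In the absolute version put $b_j=0$. In the relative version let $b_j$ be the least value of $\Phi$ observed at this stage.
\item On each $E_j\cap Q$, use its pilot to form $Y_j=-\beta_j^{-1}\log S_d[L^{\beta_j}]-b_j$.
\item If $j\ge1$, retain $E_{j-1}=\{q\in E_j:Y_j(q)\le2^j/(4A)\}$.
\end{enumerate}
For $q\in\Omega$, let $j$ be the least index with $q\in E_j$, and define
\[
 w(q)=\frac{\max\{0,\,Y_j(q)-2e_j\}}{A},\qquad \hL(q)=\exp\{-b_0+2e_0-w(q)\}.
\]

\begin{theorem}[Certified likelihood envelope]
\label{thm:envelope}
Assume \eqref{eq:H}, and let $N_j$ be the number of cells of $\cQ_j$ that meet $\{\Psi\le2^j\}$. The procedure evaluates $L$ at most
\[
 (2000A^2r/\eps)^m\sum_{j=0}^JN_j
\]
times. With $a=(1-\eps)/A^2$, its output satisfies
\begin{equation}
 L\le\hL\le e^{\eps}e^{-\Phi_*-a\Psi}\qquad\text{everywhere on }\Omega.
 \label{eq:envelope}
\end{equation}
\end{theorem}

\begin{proof}
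We show by downward induction that $E_j\subset\{\Psi\le2^j\}$ and, in the relative version, that $\inf_{E_j}\Psi=0$. Both statements hold for $j=J$. Assume them at stage $j$.

On $E_j\cap Q$, the map $\mathcal Uf=-\beta_j^{-1}\log S_d[e^{-\beta_jf}]$ is monotone, fixes constants, and commutes with the addition of constants. The polynomial in \eqref{eq:H} satisfies $0\le\beta_jP\le2$ there. Since $2\eta/\beta_j=e_j$, Proposition~\ref{prop:reproduce} shows that $\mathcal U$ changes $P$ and $P/A$ by at most $e_j$. Applying $\mathcal U$ to $(P-e_j)/A\le\Psi\le P$ and using \eqref{eq:H} again, we obtain
\[
 \Psi/A-2e_j\le\mathcal U\Phi-\Phi_*\le A\Psi+2e_j\qquad\text{on }E_j.
\]
In the relative version, monotonicity gives $b_j\le\inf_{E_j}\mathcal U\Phi\le\Phi_*+2e_j$. Thus in both versions
\begin{equation}
 \Phi_*\le b_j\le\Phi_*+2e_j,\qquad
 \Psi/A-4e_j\le Y_j\le A\Psi+2e_j\quad\text{on }E_j.
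 \label{eq:stage}
\end{equation}
On $E_{j-1}$ it follows that $\Psi\le2^j(1/4+\eps/6)\le2^{j-1}$. Every point of $E_j$ with $\Psi\le2^j/(8A^2)$ is retained, because there $AY_j\le2^j(1/8+\eps/12)$. This completes the induction, and the count follows from \eqref{eq:size}.

By \eqref{eq:stage}, $w\le\Psi$ and $\Phi_*-\eps/12\le b_0-2e_0\le\Phi_*$. Hence $\hL\ge L$. If $q$ is discarded at stage $j\ge1$, then $e_j<\eps Y_j(q)/6$. At such a point
\[
 w\ge(1-\eps/3)Y_j/A,\qquad \Psi\le A(1+2\eps/3)Y_j,
\]
so $w\ge a\Psi$. On $E_0$ we have $w\ge\Psi/A^2-6e_0\ge a\Psi-\eps/4$. These bounds prove \eqref{eq:envelope}.
\end{proof}

\subsection{Exact sampling and screening regret}

We call a measurable function $\hL$ an \emph{$\eps$-envelope} if $L\le\hL\le e^\eps L^{1-\eps}$ on $\Omega$. The absolute version with $A=1$ produces one. The \emph{Gaussian model} is
\begin{equation}
 \Phi(q)=\frac{|G(q)-y|^2}{2\sigma^2},\qquad G:\Omega\to\R^k .
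 \label{eq:gauss}
\end{equation}

\begin{proposition}
\label{prop:sampling}
Let $\hL\ge L$ be bounded and measurable, and put $\kappa=Z^{-1}\int\hL\dd\mu_0$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Proposing from the normalization of $\hL\mu_0$ and accepting with probability $L/\hL$ gives independent exact posterior samples. Each costs $\kappa$ likelihood evaluations on average.
\item If $\widehat B$ maximizes $\int_B\hL\dd\mu_0$ among the sets $B$ of a given prior mass, then $\mu^y(B)-\mu^y(\widehat B)\le\kappa-1$ for every such $B$.
\item For an $\eps$-envelope, $\kappa\le e^\eps Z^{-1}\int L^{1-\eps}\dd\mu_0\le(e/Z)^\eps$. If $y$ is generated from the prior and the Gaussian model, the middle expression has mean $e^\eps(1-\eps)^{-k/2}$, for every $\mu_0$, $G$, and $\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is rejection sampling with acceptance probability $1/\kappa$. Part (ii) is a one-sided form of the regret bound in \cite{DengYang2026}:
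\[
 \int_BL\dd\mu_0\le\int_{\widehat B}\hL\dd\mu_0\le\int_{\widehat B}L\dd\mu_0+(\kappa-1)Z.
\]
In (iii), Jensen's inequality gives $\int L^{1-\eps}\dd\mu_0\le Z^{1-\eps}$. The data have density $(2\pi\sigma^2)^{-k/2}Z(y)$, and the mean follows by integrating first in $y$.
\end{proof}

A tolerance of order $1/\log(e/Z)$ thus controls both the sampling cost and the regret for any data. For data generated by the model, a tolerance of order $1/k$ suffices at every noise level.

\section{Scalar likelihoods and forward outputs}
\label{sec:price}

This section concerns the Gaussian model. A solve at $q$ returns $G(q)$ under \emph{output access} and $L(q)$ under \emph{likelihood access}. The next lemma lets screening benefit from a forward surrogate that it never sees. The surrogate needs accuracy of order $\sigma$, whereas uniform approximation of $\Phi$ requires $|G-y|^2$ to accuracy $\sigma^2$.

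\begin{lemma}
\label{lem:surrogate}
Suppose that $|G-G_Q|\le\delta:=\eps\sigma2^{j/2}/96$ on $Q$, where the components of $G_Q$ lie in $\cP_n$. Then \eqref{eq:H} holds for this $j$ and $Q$, with $\Phi_*=0$, $A=1$, and any $r\ge2n$.
\end{lemma}

\begin{proof}
Put $\widetilde P=|G_Q-y|^2/(2\sigma^2)$. On $Q\cap\{\Phi\le2^j\}$,
\[
 |\Phi-\widetilde P|\le2^{(j+1)/2}\frac\delta\sigma+\frac{\delta^2}{2\sigma^2}
 \le\Big(\frac{\sqrt2}4+\frac1{32}\Big)e_j\le\frac{e_j}2 .
\]
Take $P=\widetilde P+e_j/2$.
\end{proof}

\subsection{The optimal number of solves}

Let $\Omega=[0,1]^m$, with the uniform prior and the identity feature map. For an integer $\tau\ge1$, let $\|g\|_{C^\tau}$ be the largest supremum of $|\partial^\alpha g|$ over derivatives of order at most $\tau$. For $1\le\ell\le m$, let $\cC_\ell$ be the class of maps
\[
 G(q)=\sum_{u\subset\{1,\ldots,m\},\ \#u=\ell}G_u(q_u),\qquad \sum_u\|G_u\|_{C^\tau}\le1,
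\]
where $q_u=(q_i)_{i\in u}$. Thus $\cC_1$ consists of additive maps, and $\cC_m\supset\cC_\ell$ is the unit ball of $C^\tau$. In the rest of this section, constants depend only on $m$ and $\tau$, and on $\eps$ when it is a free parameter. They never depend on $k$.

\begin{proposition}
\label{prop:costs}
Let $G\in\cC_\ell$, $|y|\le2$, and $0<\sigma\le1/2$. An $\eps$-envelope can be computed
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item from $C\sigma^{-m/\tau}$ likelihood values, by iterated screening;
\item from $C\sigma^{-\ell/\tau}$ outputs at predetermined points;
\item from $C\sigma^{-2\ell/\tau}\log^C(e/\sigma)$ likelihood values at predetermined points.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), take $J=\lceil\log_2(9/(2\sigma^2))\rceil$ and $r=2\tau$. Let $\cQ_j$ be the partition into $n_j^m$ equal cubes, where
\begin{equation}
 n_j=\big\lceil C(\eps\sigma2^{j/2})^{-1/\tau}\big\rceil .
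 \label{eq:nj}
\end{equation}
Taylor polynomials of degree $\tau-1$ satisfy the hypothesis of Lemma~\ref{lem:surrogate} on each cube. Theorem~\ref{thm:envelope} therefore applies, and $\sum_jn_j^m\le C(\sigma^{-m/\tau}+J)\le C\sigma^{-m/\tau}$. Parts (ii) and (iii) use standard interpolation and are proved in Appendix~\ref{app:grids}.
\end{proof}

Put $\bar\sigma=\sigma\sqrt{\log(1/\sigma)}$, and call $y$ \emph{consistent} with $G$ if $\min_q|G(q)-y|\le\bar\sigma$. For fixed $k$, data generated by the model are consistent with probability tending to one as $\sigma\to0$. Consider randomized adaptive algorithms that, for every $G\in\cC_\ell$ and every consistent $y$, return a point whose law is within total variation distance $1/2$ of $\mu^y$. Let $N^{\rm out}(\sigma)$ and $N^{\rm lik}(\sigma)$ be the infima of their worst-case expected numbers of solves under the two kinds of access.

\begin{theorem}[The price of scalar likelihoods]
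\label{thm:price}
Let $k\ge2$ and $p=\min\{2\ell,m\}$. For all sufficiently small $\sigma$,
\begin{align*}
 c\,\bar\sigma^{-\ell/\tau}&\le N^{\rm out}(\sigma)\le C\,\bar\sigma^{-\ell/\tau},\\
 c\,\bar\sigma^{-p/\tau}&\le N^{\rm lik}(\sigma)\le C\,\bar\sigma^{-p/\tau}\times
 \begin{cases}1,&2\ell\ge m,\\ \log^C(1/\sigma),&2\ell<m.\end{cases}
\end{align*}
The upper bounds are attained by exact samplers. The lower bounds remain valid if each solve also returns all derivatives of the observed quantity.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Consistency implies $|y|\le2$. It also implies $|G-y|\le2\bar\sigma$ on a set of volume at least $(\sigma/m)^m$, so $Z\ge c\sigma^{m+2}$. Put $\lambda=\log(1/\sigma)$ and $\eps=1/(2\tau(m+3))$. The function $L^{1/\lambda}$ is the likelihood at noise level $\bar\sigma$. Compute an $\eps$-envelope for it by Proposition~\ref{prop:costs}. Use (ii) under output access. Under likelihood access, use (i) if $2\ell\ge m$ and (iii) otherwise. The $\lambda$-th power $\hL$ of this envelope satisfies $L\le\hL\le\sigma^{-\eps}L^{1-\eps}$. By Jensen's inequality,
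\[
 \kappa\le(\sigma Z)^{-\eps}\le C\sigma^{-1/(2\tau)}\le C\bar\sigma^{-\ell/\tau}.
\]
Proposition~\ref{prop:sampling}(i) now gives an exact sample within the stated budget.

\emph{Lower bound under likelihood access.} Choose sets $u,v$ of $\ell$ coordinates with $\#(u\cup v)=p$. Divide $[0,1]^{u\cup v}$ into $n^p$ equal cubes. For each center $z$, let $B_z\subset\Omega$ be the cylinder over the corresponding open cube. Fix a smooth $\chi:\R\to[0,1]$ that has compact support in $(-\frac12,\frac12)$ and equals one on $[-\frac14,\frac14]$. Put $\chi_u(q)=\prod_{i\in u}\chi(n(q_i-z_i))$, and define $\chi_v$ in the same way. Identify a plane in $\R^k$ with $\mathbb C$, take $y=0$, and set
\begin{equation}
 G_z=\rho\,\big(e^{\mathrm i\pi\chi_u/3}+e^{-\mathrm i\pi\chi_v/3}-1\big),\qquad \rho=c_0n^{-\tau}.
 \label{eq:needle}
\end{equation}
For a small constant $c_0$, this map belongs to $\cC_\ell$. Wherever $\chi_u$ or $\chi_v$ vanishes, two of the three terms cancel and $|G_z|=\rho$. The likelihood therefore equals the constant $e^{-\rho^2/(2\sigma^2)}$ on a neighborhood of $\Omega\setminus B_z$. Where $\chi_u=\chi_v=1$, which is a set of volume at least $(2n)^{-p}$, we have $G_z=\rho(2\cos(\pi/3)-1)=0$. In particular, $y$ is consistent.

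Let $n$ be the largest integer with $\rho\ge\sqrt{2m+2}\,\bar\sigma$. For small $\sigma$ we have $c\bar\sigma^{-1/\tau}\le n\le1/\sigma$, and
\[
 \mu^y(\Omega\setminus B_z)\le(2n)^pe^{-\rho^2/(2\sigma^2)}\le(2/\sigma)^m\sigma^{m+1}\le\tfrac14 .
\]
Suppose that an admissible algorithm uses at most $M$ solves on average. On $G_z$ it returns a point of $B_z$ with probability at least $1/4$, and it uses more than $8M$ solves with probability at most $1/8$. Count the returned point as a final query. Then, with probability at least $1/8$, one of the first $\lfloor8M\rfloor+1$ queries lies in $B_z$. Up to and including the first such query, the algorithm behaves as in the run with the same random seed and constant likelihood. That run does not depend on $z$, and the sets $B_z$ are disjoint. Summing over $z$ gives $n^p/8\le8M+1$.

\emph{Lower bound under output access.} Repeat the argument with $v=u$. There are now $n^\ell$ cylinders, and $G_z$ itself equals $\rho$ on a neighborhood of $\Omega\setminus B_z$.
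\end{proof}

\paragraph{Hankel interpretation.}
Let $\Lambda$ be the set of multi-indices in $\{0,\ldots,n\}^m$ with at most $\ell$ nonzero entries, where $n\asymp\bar\sigma^{-1/\tau}$. This is the natural index set for a polynomial surrogate on $\cC_\ell$. Its monomial moment matrix has order $\#\Lambda\asymp n^\ell$. The entries depend only on sums of indices, and $\#(\Lambda+\Lambda)\asymp n^p$. Up to logarithms, Theorem~\ref{thm:price} therefore identifies the price of scalar information with the ratio $\#(\Lambda+\Lambda)/\#\Lambda$.

\begin{remark}
The map \eqref{eq:needle} with $\ell=1$ involves only two coordinates. The bound $c\,\bar\sigma^{-2/\tau}$ therefore holds for every class that contains a fixed multiple of these maps. This includes classes of dominating mixed smoothness $\tau$ in $m\ge2$ variables, for which sparse grids need only $\sigma^{-1/\tau}$ outputs up to logarithms \cite{BungartzGriebel2004}. If the interactions are restricted to an arbitrary family of coordinate sets, the same proof gives the lower bound with $p=\max\#(u\cup v)$ over pairs from that family.
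\end{remark}

\subsection{Individual problems and the need for adaptivity}

For $\ell=m$, the equivalence between the two kinds of access extends beyond the worst case. Fix $|y|\le2$ and $\sigma\le1/2$. Call a deterministic algorithm \emph{certified} if it returns a $\frac12$-envelope for every $G\in\cC_m$.

\begin{theorem}[Comparison on each forward map]
\label{thm:instance}
Let $\|G\|_{C^\tau}\le1/2$. Suppose that some certified algorithm with access to outputs and their derivatives stops after $M$ solves on $G$. Then the screening procedure of Proposition~\ref{prop:costs}\textup{(i)}, with $\eps=1/2$, uses at most $C(M+1)\log(1/\sigma)$ likelihood values on $G$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:envelope}, it suffices to show that $N_j\le C(M+1)$ for each $j$. Put $H=5\sigma2^{j/2}$ and $\rho=C_1H^{1/\tau}$, with $C_1$ large. If $\rho>1$, then \eqref{eq:nj} gives $N_j\le C$. Otherwise $n_j\le C/\rho$. In that case let $\Phi(q)\le2^j$. There is a smooth perturbation of $C^\tau$ norm at most $1/2$, supported in the open ball of radius $\rho$ about $q$, whose value at $q$ has length $H$. The perturbed map lies in $\cC_m$, and its potential at $q$ is at least $(5-\sqrt2)^22^{j-1}\ge6\cdot2^j$. A common $\frac12$-envelope would satisfy
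\[
 e^{-2^j}\le\hL(q)\le e^{1/2-3\cdot2^j},
\]
which is impossible. The certified algorithm must therefore query this ball. Hence $\{\Phi\le2^j\}$ is covered by $M$ balls of radius $\rho$, and each of them meets at most $C$ cells of $\cQ_j$.
\end{proof}

The comparison in \cite{DengYang2026} uses a single pilot. In that setting there is a polynomial gap for every $\tau\ge2$, whichever score or regression is used. The next bound should be compared with the $C\sigma^{-m/\tau}$ predetermined outputs of Proposition~\ref{prop:costs}(ii).

\begin{proposition}
\label{prop:onepilot}
Let $k\ge m+1$ and $y=0$. For any $M$ points with $1\le M\le c\,\sigma^{-2m/(\tau+1)}$, there are two maps in $\cC_m$ whose likelihoods agree at these points and have no common $\frac12$-envelope.
\end{proposition}

\noindent\emph{See Appendix~\ref{app:onepilot} for the proof.}

\section{Multimodal and singular posteriors}
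\label{sec:singular}

We now drop smoothness and assume only that
\begin{equation}
 \Psi\le P\le A\Psi\quad\text{and}\quad\Psi\le B\qquad\text{on }\Omega
 \label{eq:comparable}
\end{equation}
for some $P\in\cP_r$ and $B\ge2$. The potential may be discontinuous, so interpolation and finite differences are not available. Put $\zeta(t)=\int e^{-t\Psi}\dd\mu_0$.

\begin{theorem}[Optimal cost for potentials comparable to a polynomial]
\label{thm:log}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Under \eqref{eq:comparable}, screening with $\eps=1/2$ uses at most $(4000A^2r)^m(\log_2B+2)$ likelihood values, for any prior. Each exact sample then costs at most $2\zeta(a)/\zeta(1)$ further values on average, where $a=1/(2A^2)$.
\item For every $m$ there are constants $A_m,B_m,c_m>0$ with the following property. Let $r\ge4m$ and $B\ge\max\{r,B_m\}$, and take the uniform prior on $[-1,1]^m$ and $\Phi_*=0$. There is a family of potentials that satisfy \eqref{eq:comparable} with $A=A_m$, and $\zeta(a)\le C_{m,a}\zeta(1)$ for every $a>0$, such that any algorithm sampling each posterior within total variation distance $1/2$ needs at least $c_mr^m\log B$ likelihood values on average for some member.
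\end{enumerate}
\end{theorem}

Part (i) follows from Theorem~\ref{thm:envelope}, with $\cQ_j=\{\Omega\}$ and $J=\lceil\log_2B\rceil$, and from Proposition~\ref{prop:sampling}(i). \emph{See Appendix~\ref{app:log} for part \textup{(ii)}.}

\begin{corollary}
\label{cor:noise}
Let the prior on $[-1,1]^m$ have a density bounded above and away from zero. Let $\Phi=\Phi_0/\sigma^2$, and suppose that $\Psi_0=\Phi_0-\inf\Phi_0$ satisfies $\Psi_0\le P\le A\Psi_0$ for a polynomial $P$. As $\sigma\to0$, after $O(\log(1/\sigma))$ likelihood evaluations, each exact posterior sample costs $O(1)$ evaluations on average.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:log}(i) in the relative version, with $B=O(\sigma^{-2})$. The case $P=0$ is trivial. Otherwise $P$ is a nonzero polynomial that is nonnegative on the cube and has a zero there. For such a polynomial, there are $\gamma>0$ and an integer $\theta\ge0$ with
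\[
 I(t):=\int_{[-1,1]^m}e^{-tP}\dd q\asymp t^{-\gamma}(\log t)^\theta\qquad(t\to\infty);
\]
see \cite{Lin2017}. Thus $\zeta(a)/\zeta(1)\le C\,I(a\sigma^{-2}/A)/I(\sigma^{-2})$ remains bounded.
\end{proof}

\paragraph{Examples.}
The corollary covers every polynomial forward map and every rational forward map whose denominator does not vanish on the cube, for any data. This includes the four-mode example $G(q)=(q_1^2,q_2^2)$ of \cite{DengYang2026}. It also includes $G(q)=q_1q_2$ with $y=0$, whose posterior concentrates on two crossing lines. If $\Phi_0$ is $C^2$ and its minimizers $q^{(i)}$ are finite in number, interior, and nondegenerate, a multiple of $\prod_i|q-q^{(i)}|^2$ serves as $P$.

Now let $\Phi_0$ be analytic near the cube, with finitely many minimizers of any degeneracy. The \L ojasiewicz inequality gives an integer $N$ with $\Psi_0\ge c|q-q^{(i)}|^{2N}$ at points of the cube near each $q^{(i)}$. Let $P_i$ be the Taylor polynomial of $\Psi_0$ of degree $2N-1$ at $q^{(i)}$. For large $C$, the polynomial $P_i+C|q-q^{(i)}|^{2N}$ is comparable to $\Psi_0+|q-q^{(i)}|^{2N}$ on the cube. The product of these polynomials is then comparable to $\Psi_0$. In all these examples, $\Psi_0$ may further be multiplied by any measurable function bounded above and away from zero.

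\paragraph{Scope and computational cost.}
All bounds in this paper count forward solves. Designing the pilots and drawing from $\hL\mu_0$ need none, but they can require much arithmetic. Each design step searches the retained set, and thinning prior draws by $\hL$ can take of order $1/\zeta(1)$ score evaluations per sample. The constants grow at least exponentially with $m$ and have not been optimized. The degree, distortion, and smoothness bounds must be supplied in advance.

\section{Conclusion}
\label{sec:conclusion}

For smooth forward maps with interactions of a given order, the cost of posterior sampling from outputs is the order of a Hankel moment matrix, and the cost from likelihoods is the number of its distinct entries, up to logarithms. Likelihood-based methods therefore lose a square on sparse models. On general smooth models they lose nothing, provided that the pilot is adaptive.

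Iterated Christoffel or Nevai screening attains the optimal rate in the latter case. It converts a ranking into a certified envelope, and hence into an exact sampler whose efficiency can be controlled uniformly in the noise. For potentials comparable to a polynomial, its pilot cost is optimal in both the degree and the noise level.

Some questions remain open. A logarithmic gap is left when $2\ell<m$, and we have no matching upper bound for arbitrary families of interactions. The construction \eqref{eq:needle} needs two observations, and its data are attainable but unlikely under the prior. We do not know whether the quadratic price persists for one observation, or on average over data generated by the model. The results are theoretical, and we make no claim about performance at practical budgets.

\appendix
\section{Deferred proofs}
\label{app}

\subsection{Balanced pilots}
\label{app:pilot}

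\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Here $|\alpha|$ denotes total degree. Order the monomials $\Xi^\alpha$ by degree and then lexicographically. Call $\alpha$ \emph{standard} if $\Xi^\alpha$ is not a linear combination of its predecessors on $E$. The standard monomials of degree at most $d$ form a basis of $\cP_d$ on $E$. Let $\mathsf M_d(\pi)$ be their Gram matrix. Let $h_\alpha(\pi)$ be the squared $L^2(\pi)$ distance from $\Xi^\alpha$ to the span of its predecessors, which is zero for nonstandard $\alpha$. Multiplication by $\xi_i$ preserves the order and $|\xi_i|\le1$, so $h_\alpha$ is nonincreasing in each coordinate of $\alpha$.

By finite dimensionality, there is a pilot $\pi_0$ that is determining at degree $d_2$. Scale it so that $h_\alpha(\pi_0)\ge1$ for all standard $\alpha$ with $|\alpha|\le d_2$. For any pilot $\pi\ge\pi_0$, put $v_\alpha=\log\max\{1,h_\alpha(\pi)\}$. Then $v$ is nonincreasing in each coordinate, and Gram--Schmidt gives
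\[
 \log\det\mathsf M_d(\pi)=\sum_{|\alpha|\le d}v_\alpha\qquad(d\le d_2).
\]
The average of $v$ over $\{|\alpha|\le d\}$ is nonincreasing in $d$. To see this, draw $\alpha$ uniformly from that set and put $\alpha_0=d-|\alpha|$. Increase one coordinate $i\in\{0,\ldots,m\}$ by one, choosing it with probability $(\alpha_i+1)/(d+m+1)$. Each index of degree at most $d+1$ is then obtained with probability $(d+1)/((d+m+1)s_d)=1/s_{d+1}$, and $v$ has not increased. With $c_0=s_{d_2}/s_{d_1}$, we conclude that
\[
 F(\pi):=\log\det\mathsf M_{d_2}(\pi)-c_0\log\det\mathsf M_{d_1}(\pi)\le0\qquad\text{for all }\pi\ge\pi_0.
\]

Write $c=(1+t)c_0$ with $t>0$, and start from $\pi_0$. While some $q\in E$ has $\cK_{d_2}(q)>c\,\cK_{d_1}(q)$, add the mass $t/\cK_{d_2}(q)$ at $q$. By the rank-one determinant formula, $F$ increases by
\[
 \log(1+t)-c_0\log\Big(1+t\frac{\cK_{d_1}(q)}{\cK_{d_2}(q)}\Big)\ge\log(1+t)-\frac t{1+t}>0 .
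\]
The iteration therefore stops, and the required inequality then holds on $E$. Finally, Carath\'eodory's theorem for cones gives a pilot with at most $s_{2d_2}$ points and the same integrals on $\cP_{2d_2}$. It has the same Gram matrices and hence the same kernels.
\end{proof}

\subsection{Predetermined designs}
\label{app:grids}

\begin{proof}[Proof of Proposition~\ref{prop:costs}\textup{(ii)} and \textup{(iii)}]
Write $(q_v,0)$ for $q$ with the coordinates outside $v$ set to zero. Mixed differences of $G$ in more than $\ell$ variables vanish, so inclusion--exclusion gives
\[
 G(q)=\sum_{\#u\le\ell}\ \sum_{v\subset u}(-1)^{\#(u\setminus v)}G(q_v,0).
\]
The values of $G$ on the grid of mesh $1/n$ are thus determined by $Cn^\ell$ outputs. With $n\asymp(\eps\sigma)^{-1/\tau}$, piecewise polynomial interpolation gives $\widetilde G$ with $|\widetilde G-G|\le\delta:=\eps\sigma/2$. Put $\hL=\exp\{-(|\widetilde G-y|-\delta)_+^2/(2\sigma^2)\}$. This is an $\eps$-envelope, because $(x-2\delta)_+^2\ge(1-\eps)x^2-4\delta^2/\eps$ for $x\ge0$. This proves (ii).

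For (iii) we use Smolyak's construction \cite{BungartzGriebel2004}. On $[0,1]$ put $I_0f=f(0)$. For $j\ge1$, let $I_j$ be continuous piecewise Lagrange interpolation of degree $\tau$ on $2^j$ equal intervals. The operators $\Delta_0=I_0$ and $\Delta_j=I_j-I_{j-1}$ are uniformly bounded in the supremum norm, and $\|\Delta_jf\|_\infty\le C2^{-\tau j}\|f\|_{C^\tau}$. For $j\ge1$ they annihilate constants. For a multi-index $\nu$, let $\Delta_\nu$ be their tensor product and let $|\nu|$ be the sum of its entries.

Absorb $-y$ into one of the terms $G_u$. Then $f=|G-y|^2$ is a sum of inner products $G_u\cdot G_v$. Such a product is annihilated by $\Delta_\nu$ unless $\nu$ is supported in $u\cup v$. Partition $u\cup v$ into $\ell$ blocks: the singletons of $u\cap v$, and pairs with one element in $u\setminus v$ and one in $v\setminus u$. The entries of $\nu$ on some block sum to at least $|\nu|/\ell$. On a singleton block the product is $C^\tau$. On a pair, the two operators act on separate factors. Using the smoothness bound on this block and uniform boundedness elsewhere, we obtain
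\[
 \|\Delta_\nu f\|_\infty\le C2^{-\tau|\nu|/\ell}.
\]
Since the tensor interpolants converge to $f$, the sum $\sum_{|\nu|\le n}\Delta_\nu f$ has error at most $Cn^{m-1}2^{-\tau n/\ell}$. It uses at most $Cn^{m-1}2^n$ values of $f=-2\sigma^2\log L$. Choose the least $n$ for which the error bound is at most $\eps\sigma^2$. This gives $\widetilde\Phi$ with $|\widetilde\Phi-\Phi|\le\eps/2$ at the stated cost, and $\hL=e^{\eps/2-\widetilde\Phi}$ is an $\eps$-envelope.
\end{proof}

\subsection{A single pilot}
\label{app:onepilot}

\begin{proof}[Proof of Proposition~\ref{prop:onepilot}]
By a volume comparison, some $z\in\Omega$ is at distance at least $h=c_1M^{-1/m}\le1$ from all $M$ points. Fix a smooth $\chi:\R^m\to[0,1]$ that vanishes for $|x|\le1/2$ and equals one for $|x|\ge1$. For $0<b\le h^{(\tau+1)/2}/4$, put $t=b^2/h^2\le1/16$ and $x=(q-z)/h$, and define
\[
 g(q)=(q-z)\sqrt{1-t\chi(x)|x|^{-2}}=(q-z)-ht\,f_t(x),\qquad
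 f_t(x)=\frac{x\,\chi(x)|x|^{-2}}{1+\sqrt{1-t\chi(x)|x|^{-2}}}.
\]
The function $f_t$ and its derivatives of order at most $\tau$ are bounded on $\R^m$, uniformly in $t$. Hence $\|g\|_{C^\tau}\le C(1+b^2h^{-1-\tau})\le C$. For a small constant $c_0$, the maps
\[
 G_0(q)=c_0\,(q-z,\,0),\qquad G_1(q)=c_0\,(g(q),\,b)
\]
into $\R^{m+1}\subset\R^k$ therefore lie in $\cC_m$. For $|q-z|\ge h$ we have $|g(q)|^2+b^2=|q-z|^2$, so the two likelihoods agree on the pilot. The bound on $M$ permits the choice $b=2\sigma/c_0$. The likelihoods at $z$ are then $1$ and $e^{-2}$. A common $\frac12$-envelope would satisfy $1\le\hL(z)\le e^{-1/2}$, which is impossible.
\end{proof}

\subsection{The logarithmic lower bound}
\label{app:log}

\begin{proof}[Proof of Theorem~\ref{thm:log}\textup{(ii)}]
Constants depend only on $m$, and distances are taken in the maximum norm. Put $n=\lfloor r/(4m)\rfloor$. Let $t$ be the largest integer with $W:=64^{2t}\le B$; it is large when $B_m$ is large. Use the coordinates $q_i=\cos(x_i/n)$ with $x\in[0,n\pi]^m$. Divide this cube into $n^m$ cells of side $\pi$, indexed by $z$, with centers $x_z$. The functions $\cos x_i$ are Chebyshev polynomials of degree $n$ in $q_i$, and they vanish at the centers.

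\emph{The random potential.} In each cell choose closed cubes $D_{z,0}\supset\cdots\supset D_{z,2t}$ with half-sides $\rho_j=8^{-j}/(16m)$. The first is centered at $x_z$. The center of $D_{z,j+1}$ is obtained by moving that of $D_{z,j}$ by $\pm\rho_j/2$ in the first coordinate. The signs are independent and uniform, and the two possible cubes are disjoint. Independently, choose one cell $z^*$ uniformly. For $x$ in cell $z$, let $j(x)$ be the number of indices $j\ge1$ with $x\in D_{z,j}$. Define
\[
 \Phi(x)=\begin{cases}64^{2t-j(x)},&z=z^*,\\ 64^{2t-\min\{j(x),t\}},&z\ne z^*.\end{cases}
\]
Then $1\le\Phi\le B$. Let $x_z'$ be the center of $D_{z,2t}$, and let $\delta(x)$ be the distance from $x$ to $x_z'$. The point $x_z'$ is at distance at least $3\rho_j/8$ from the complement of $D_{z,j}$. Hence $\delta(x)\asymp8^{-j(x)}$ if $j(x)<2t$, and $\delta(x)\le8^{-2t}$ otherwise. Consequently
\begin{equation}
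 \Phi\asymp1+W\delta^2+\sqrt W\,\mathbf 1_{z\ne z^*}.
 \label{eq:shape}
\end{equation}

\emph{The comparison polynomial.} The Hermite--Fej\'er basis polynomials at the $n$ Chebyshev zeros have degree less than $2n$, are nonnegative on $[-1,1]$, and sum to one \cite[Chapter XIV]{Szego1975}. Their tensor products interpolate any data $c=(c_z)$ at the centers by a polynomial $\mathcal Ic$ of total degree at most $2mn$, with $\|\mathcal Ic\|_\infty\le\|c\|_\infty$. By Bernstein's inequality, $\mathcal Ic$ is $2m\|c\|_\infty$-Lipschitz in $x$. The map $c\mapsto(\mathcal Ic(x_z'))_z$ is therefore within $1/8$ of the identity. It follows that any data $g$ can be interpolated at the points $x_z'$ by such a polynomial, with supremum at most $2\|g\|_\infty$ and Lipschitz constant at most $4m\|g\|_\infty$.

For $1\le i\le m$, let $F_i$ be $\cos x_i$ minus the interpolant of its values at the points $x_z'$. These values have modulus at most $\rho_0$, so the interpolant is $\frac14$-Lipschitz. We have $|\sin s-\sin s'|\ge|s-s'|/2$ for $|s|\le\pi/2$ and $|s'|\le1/16$. Thus $\delta/4\le\max_i|F_i|\le5\delta/4$. Let $F_0$ interpolate $\mathbf 1_{z\ne z^*}$, so that $|F_0-\mathbf 1_{z\ne z^*}|\le4m\delta$. By \eqref{eq:shape},
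\[
 1+W\sum_{i=1}^mF_i^2+\sqrt W\,F_0^2\asymp\Phi .
\]
The left side has degree at most $r$, and a constant multiple of it satisfies \eqref{eq:comparable}.

\emph{The posterior.} In the coordinates $x$, the prior has density $\prod_i\sin(x_i/n)/(2n)$. On $D_{z^*,0}$ this density varies by a bounded factor and is at least $cn^{-2m}$. The cube $D_{z^*,2t}$, on which $\Phi=1$, therefore has prior mass $\omega\ge cB^{-3m}$, and $\zeta(1)\ge\omega/e$. For $j<t$, the set $\{\Phi=64^j\}$ lies in $D_{z^*,2t-j}$ and has mass at most $C8^{mj}\omega$. Elsewhere, and in particular outside $D_{z^*,t}$, we have $\Phi\ge\sqrt W\ge\sqrt B/64$. Hence
\[
 \zeta(a)\le C\omega\sum_{j\ge0}8^{mj}e^{-a64^j}+e^{-a\sqrt W}\le C_{m,a}\,\zeta(1),
\]
and $\mu^y(D_{z^*,t})\ge3/4$ when $B_m$ is large.

\emph{The queries.} Suppose that an admissible algorithm uses at most $M$ values on average on every member of the family. Count its returned point as a query. As in the proof of Theorem~\ref{thm:price}, one of its first $\lfloor8M\rfloor+1$ queries lies in $D_{z^*,t}$ with probability at least $1/8$. Up to the first such query, it behaves as it would on $\Phi^0=64^{2t-\min\{j(x),t\}}$, which does not depend on $z^*$.

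In the run on $\Phi^0$, reveal the signs only when they are needed. For a query in cell $z$, reveal the next sign of that cell as long as the query lies in the smallest known cube and fewer than $t$ of its signs are known. The revealed signs determine the answer, and the others remain independent and uniform. Each new cube contains the query with probability at most $1/2$, so a query reveals at most two signs on average. Reaching $D_{z,t}$ requires $t$ signs of cell $z$. The expected number of cubes $D_{z,t}$ reached is thus at most $2(8M+1)/t$. Since $z^*$ is uniform and independent of this run,
\[
 \frac18\le\frac{2(8M+1)}{t\,n^m}.
\]
For large $B_m$, this gives $M\ge c_mr^m\log B$.
\end{proof}

\end{document}
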